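# On the Cost of Uniform SAT Witness Generation in One Parallel Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampler UniGen2 spends a constant expected number of SAT calls per sample by drawing a batch of samples from each hash cell. Its threads run in parallel, but the calls within a thread are sequential. We determine the cost of issuing all calls at once, for generators that treat the formula as a black box and are given its number of witnesses within a factor of two. Suppose the guarantee must hold for every legal combination of solver answers. Then batches of at most $k$ samples with tolerance $\varepsilon\le 1/2$ cost

$$\Theta\left(\sqrt{\log(1/\varepsilon)}+\frac{\log(1/\varepsilon)}{\log 2k}\right)$$

calls per sample. Batching thus gives a quadratic saving and no more. In the same model, $N$ samples whose joint distribution is within a fixed variation distance of uniform cost $\Theta(N\sqrt{\log N})$ calls. If instead each answer depends only on its own call, a constant expected number of calls per sample suffices for every tolerance. The lower bounds allow arbitrary added constraints. The upper bounds use hash functions of higher independence than XOR constraints provide.

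## 1 Introduction

Constrained-random verification tests a design on random solutions of a set of constraints. Nobody knows in advance which solutions expose a bug, so they should be close to uniformly distributed. Generators that guarantee this spend most of their time in a SAT solver. Two resources therefore matter: the number of solver calls, and the number of calls that must wait for one another.

Chakraborty, Fremont, Meel, Seshia, and Vardi [8] addressed both with UniGen2. After estimating the number of witnesses, each thread enumerates a random cell and outputs a batch of its members. For tolerances above 6.84, this takes at most 40 expected calls per sample. The samples in a batch are individually almost uniform but need not be independent. One sequential step remains in the sampling stage: each call in an enumeration blocks the witnesses found by the earlier calls.

We ask how much of this result survives when that step is removed, so that every call can start immediately on its own core. The difficulty is that a solver chooses which witness to return. Complete enumeration makes its choices irrelevant. A generator with only one round cannot ask whether it has missed a witness, and so must control the solver's bias in another way.

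Our primary contribution is a lower bound, with a matching algorithm, for black-box generators that are given the estimate and must be correct for every legal combination of answers. UniGen2's handling of cells is robust in this sense. With one sample per run, tolerance $\varepsilon$ costs $\Theta(\log(1/\varepsilon))$ calls per sample. Batching reduces the cost to $\Theta(\sqrt{\log(1/\varepsilon)})$, and no batch size does better. Moreover, although a fixed per-witness tolerance costs $O(1)$ calls per sample, $N$ jointly almost-uniform samples cost $\Theta(N\sqrt{\log N})$ calls. In this model, giving up joint uniformity is necessary for a constant cost per sample.

The lower bound uses a solver that sees all the calls of the round before answering. We show that such an assumption is needed: when calls are answered in isolation, a second algorithm achieves every tolerance at constant expected cost.

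## 2 Notation and Preliminaries

Let $F$ be a formula with sampling set $S$. Put $n=|S|$ and $U=\{0,1\}^n$, and let $R=R_{F\downarrow S}\subseteq U$ be the set of projected witnesses. Logarithms are to base 2. We write $H(n,m,t)$ for a $t$-wise independent family of functions from $n$ bits to $m$ bits. Polynomials of degree less than $t$ over a binary field give such a family, with CNF encodings of size $\mathrm{poly}(n,m,t)$.

A *call* is a set $Q\subseteq U$, representing a constraint conjoined to $F$. A *legal answer* is any member of $R\cap Q$, or $\perp$ if there is none. This is the query model of Stockmeyer [18], with witnesses returned as in [7,11]. We distinguish two kinds of solver.

- An *unrestricted* solver maps a list of calls to any list of legal answers.
- An *isolated* solver gives a legal answer to $Q$ that depends only on $R$ and $Q$.

Solvers are deterministic. A randomized solver is a mixture of deterministic ones.

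A *one-round generator* receives $n$ and an estimate $M$ with $M/2\le |R|\le 2M$. It tosses coins and submits calls $Q_1,\dots,Q_q$, where $q$ may be random. It then outputs a possibly empty set $L$ of witnesses that occur among the answers. It has no other access to $F$. The restriction on $L$ is natural, since if $x$ was not returned, the same answers are legal for $R\setminus\{x\}$.

The estimate comes from one-time preprocessing, as in [8,9]. We assume it is correct and do not charge for it. Guarantees must hold for every solver of the stated kind and for all $n,R,M$ with $M\ge M_0$, where $M_0$ may depend on the generator's parameters.

The generator has *batch size* $k$ if always $|L|\le k$. It has *cost* at most $c$ if $\mathsf E|L|>0$ and $\mathsf E[q]\le c\,\mathsf E|L|$. It has *tolerance* $\varepsilon$ if, for all $y\in R$,

$$\frac{\mathsf E|L|}{(1+\varepsilon)|R|}\le \Pr[y\in L]\le\frac{(1+\varepsilon)\,\mathsf E|L|}{|R|}.$$

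These notions correspond to loThresh, Theorem 5, and Theorem 2 of [8], respectively.

An *$(N,\delta)$-generator* outputs either $\emptyset$ or exactly $N$ witnesses, the latter with probability at least $1/2$. Conditioned on success, its output must be within total variation distance $\delta$ of a uniform $N$-subset of $R$. In random order, such a subset is within distance $N^2/|R|$ of $N$ independent uniform samples.

## 3 Related Work

Uniform generation with oracles was developed by Jerrum, Valiant, and Vazirani [15] and by Bellare, Goldreich, and Petrank [5]. XOR hashing led to practical generators, including XORSample [13], UniGen [10], and UniGen2 [8]. Delannoy and Meel [11] achieve any fixed tolerance with $O(\log n)$ witness-returning calls and no prior estimate. All these algorithms are adaptive. Chakraborty, Chakraborty, Kumar, and Meel [7] proved that approximate counting needs $\tilde\Omega(\log n)$ witness-returning calls. Their bound concerns the preprocessing, which we provide for free.

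Non-adaptive algorithms have mainly been studied with yes/no answers. Kawachi, Rossman, and Watanabe [16] proved that finding a witness needs $\Omega(n^2)$ non-adaptive monotone queries; see also [4]. Those bounds do not apply here, since one of our calls already finds a witness. Anari, Gao, and Rubinstein [3] study parallel sampling with a counting oracle, which has no freedom in its answers. We know of no earlier lower bound on the cost of uniformity for non-adaptive witness-returning calls.

Several of our tools come from elsewhere. The calls of our first algorithm are laid out as in a Bloom filter [6], and its decoding resembles the "definite defectives" rule of group testing [2]. The hidden witnesses in our lower bound are analogous to disguised items in group testing [1], and we introduce them by the standard method of two-stage exposure. Our second algorithm removes bias by choosing a random level of accuracy, in the spirit of Rhee and Glynn [17]. Lemma 1 is a standard inclusion–exclusion argument, as in [12].

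## 4 One-Round SAT Samplers

Both algorithms select a cell $h_0^{-1}(0)$ that contains each assignment with probability $p$. We write $C=R\cap h_0^{-1}(0)$ and $\lambda=p|R|$.

**Unrestricted solvers.** CoreSample partitions the cell into $w$ *buckets* in $d$ different ways and calls every bucket. The solver can conceal a witness only if each of its $d$ buckets contains another witness. This has probability $2^{-\Theta(d)}$, so sampling directly from the answers would need $d$ of order $\log(1/\varepsilon)$.

We do better by also discarding witnesses that the solver could have concealed but chose to reveal. For $A\subseteq C$, a bucket is *private to $y$ in $A$* if $y$ is the only member of $A$ in it. Let $D(A)$ be the set of members of $A$ that have a private bucket in $A$. A *cover* is a subset of $C$ that meets every satisfiable bucket. A *core* is a cover $A$ with $k\le |A|\le J$ in which every member has at least $d/2$ private buckets. The answers suffice to test whether a set of returned witnesses is a core.

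**Algorithm 1** CoreSample$(F,S,M,k,\gamma)$, for $M\ge 32k$ and $0<\gamma\le 1/100$

1. $J\leftarrow128k$; $w\leftarrow$ the least power of two with $w\ge32J$
2. $d\leftarrow$ the least even integer with $d\ge10$, $2^d>J$, and $J^{-d/2}\le\gamma$
3. $p\leftarrow$ the power of two with $16k\le pM<32k$; $t\leftarrow\lceil513k+\log(2/\gamma)\rceil$
4. Choose $h=(h_0,h_1,\dots,h_d)$ from $H(n,\log(1/p)+d\log w,t)$, where $h_1,\dots,h_d$ take values in $[w]$
5. In parallel, call $\{x:h_0(x)=0,\ h_i(x)=b\}$ for all $i\in[d]$ and $b\in[w]$
6. $T\leftarrow$ the set of returned witnesses
7. **if** $D(T)$ is a core **then return** a uniform $k$-subset of $D(T)$
8. **return** $\emptyset$

To influence this algorithm, the solver needs other witnesses that occupy all the private buckets of a core member, yet occupy no bucket missed by the core. We show that this has probability at most $J^{-d/2}$. For $k=2^{\Theta(d)}$, the error falls from $2^{-\Theta(d)}$ to $2^{-\Omega(d^2)}$.

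**Isolated solvers.** AuditSample has one stage for each small value $j$ of $|C|$. Stage $j$ tries to collect $j$ witnesses, and a cheap audit checks that there are no others. The audit is sometimes fooled, but with a known probability, so later stages can subtract the resulting bias. Only one randomly chosen stage is audited. An isolated solver cannot adapt its other answers to that choice.

Let $w_j$ be the least power of two with $w_j\ge j^2$, and put $\rho_j=\prod_{i=0}^{j-1}(1-i/w_j)\ge1/2$.

**Algorithm 2** AuditSample$(F,S,M,\varepsilon)$, for $M\ge1$ and $0<\varepsilon\le1/2$

1. $\gamma\leftarrow\varepsilon/500$; $m\leftarrow\lceil\log(1/\gamma)\rceil$; $t\leftarrow m+6$; $p\leftarrow$ the power of two with $1/8\le pM<1/4$
2. Independently choose $t$-wise independent functions $h_0$ with $\log(1/p)$ output bits, $f_j:U\to[w_j]$ for $j\le m$, and $e_1,\dots,e_4:U\to\{0,1\}$
3. Set $I=j$ with probability $2^{-j}$ for $1\le j\le m$; with the remaining probability **return** $\emptyset$
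4. In parallel, call $Q_{j,b}=\{x:h_0(x)=0,\ f_j(x)=b\}$ for all $j\le I$ and $b\in[w_j]$, and call both halves into which each $e_a$ splits each $Q_{I,b}$
5. For $j=1,\dots,I$, let $T_j$ be the set of witnesses returned for the calls $Q_{j,b}$. If $|T_j|=j$ and $y\in T_j$, put
$$x_j(y)=\frac1{\rho_j}\Big(4^{-j}-\sum_{i<j}16^{-(j-i)}x_i(y)\Big).$$
Otherwise put $x_j(y)=0$
6. **if** some $e_a$ splits some $Q_{I,b}$ into two satisfiable halves **then return** $\emptyset$
7. **return** $\{y\}$ with probability $2^Ix_I(y)$ for each $y\in T_I$, and $\emptyset$ otherwise

Both algorithms make calls of size polynomial in $n$, the batch size, and $\log(1/\gamma)$, and run in expected time polynomial in these quantities.

## 5 Analysis

We state the results here and prove them in the Appendix. The first gives the trade-off between batch size, tolerance, and cost.

**Theorem 1.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. Against unrestricted solvers, the optimal cost of a one-round generator with batch size $k$ and tolerance $\varepsilon$ is*

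$$\Theta\left(\sqrt{\log(1/\varepsilon)}+\frac{\log(1/\varepsilon)}{\log 2k}\right),$$

*with absolute implied constants.*

The benefit of batching is exhausted at $k=2^{\Theta(\sqrt{\log(1/\varepsilon)})}$. Exact uniformity cannot be achieved at any cost that is bounded independently of the instance.

The lower bound rests on a counting argument. With $c$ calls per sample, the pattern of satisfiable and unsatisfiable calls carries only $c$ bits per sample. A typical sample therefore comes from calls that still have room for $2^{-O(c)}$ unseen witnesses in expectation. It is also returned by only $O(c)$ calls. With probability $2^{-O(c^2)}$, the solver can replace it in all of them.

These opportunities arise independently across a batch, so even a small bias becomes visible in the joint distribution.

**Theorem 2.** *Fix $0<\delta<1$. Against unrestricted solvers, the optimal expected number of calls of a one-round $(N,\delta)$-generator is $\Theta(N\sqrt{\log N})$ as $N\to\infty$. The implied constants may depend on $\delta$.*

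Since $\delta$ may be close to 1, the lower bound covers generators whose whole batch is almost uniform with any fixed tolerance. This includes the value 16 used in the experiments of [8].

Finally, both penalties disappear when the solver cannot coordinate its answers.

**Theorem 3.** *Against isolated solvers, AuditSample has batch size 1, tolerance $\varepsilon$, and cost bounded by an absolute constant, for every $0<\varepsilon\le1/2$. Against such solvers there are also one-round $(N,\delta)$-generators making $O(N)$ expected calls, for all $N\ge1$ and $0<\delta<1$.*

A second round also gives constant cost, even against unrestricted solvers. As in XORSample [13], call a cell, block the answer, and accept if nothing remains. With the cell of Algorithm 2, Lemma 1 below shows that this has tolerance $\varepsilon$.

## 6 Conclusion

For black-box generators with a given estimate, the constant cost of UniGen2 survives complete parallelization at any fixed per-witness tolerance. Against unrestricted solvers, it does not survive a vanishing tolerance or a demand for joint uniformity, and we have determined both losses up to constant factors. Against isolated solvers, there is no asymptotic loss in expectation.

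Our algorithms have large constants and use highly independent hash functions, so we make no claim about their practical speed. It remains open whether XOR constraints attain the same bounds, and what tolerance is achievable against isolated solvers with a fixed number of calls.

# APPENDIX

## A Detailed Proofs

### A.1 Proofs of the Main Theorems

Theorem 1 follows from Lemmas 5 and 9, Theorem 2 from Lemmas 6 and 10, and Theorem 3 from Lemma 12. The upper bounds share the following reduction to fully random hashing.

**Lemma 1.** *Let $h=(h_0,h')$ be $t$-wise independent, and label each $x\in C$ by $h'(x)$. Fix $Y\subseteq R$ with $|Y|=k$, and let $0<\gamma<1$. Let $\varphi$ map labelled subsets of $R$ to $[0,1]$ and vanish on sets not containing $Y$. If $t\ge k+8\lambda+\log(2/\gamma)$, then $\mathsf E[\varphi(C)]$ differs from its value for a fully random $h$ by at most $\gamma/\binom{|R|}{k}$.*

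*Proof.* Put $r=t-k$ and $z=|C\setminus Y|$, and define

$$\tilde\varphi=\sum_{\substack{Y\subseteq W\subseteq C\\ |W|<t}}\varphi(W)\sum_{0\le i<t-|W|}(-1)^i\binom{|C\setminus W|}{i}.$$

Expanding each binomial coefficient as a sum over subsets writes $\tilde\varphi$ as a sum of terms that each depend on fewer than $t$ hash values. Its expectation is therefore the same under both distributions of $h$.

By the Bonferroni inequalities, the inner sum differs from $\mathbf 1[W=C]$ by at most $\binom{|C\setminus W|}{t-|W|}$. Hence

$$|\varphi(C)-\tilde\varphi|\le\mathbf 1[Y\subseteq C]\sum_{a=0}^r\binom za\binom{z-a}{r-a}=\mathbf 1[Y\subseteq C]\,2^r\binom zr,$$

where the term $a=r$ accounts for the case $|C|\ge t$. Under either distribution, the right side has expectation at most $p^k(2\lambda)^r/r!\le p^k2^{-r}e^{4\lambda}$. Since $p^k\binom{|R|}k\le e^\lambda$, the two expectations of $\varphi$ differ by at most $2^{1-r}e^{5\lambda}/\binom{|R|}k\le\gamma/\binom{|R|}k$. ∎

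### A.2 Analysis of CoreSample

Call a core *false* if it differs from $D(C)$.

**Lemma 2.** *If $D(C)$ is a core, then $D(T)=D(C)$ for all legal answers. Every false core has a member outside $D(C)$.*

*Proof.* Every cover contains $D(C)$, which gives the second claim. The set $T$ is a cover, and buckets that are private in $C$ remain private in $T$, so $D(C)\subseteq D(T)$. If $D(C)$ is itself a cover, no other member of $T$ has a private bucket. ∎

**Lemma 3.** *For fully random $h$, the probability $\pi$ that $D(C)$ is a core is at least $0.9$, and the expected number of false cores is at most $J^{-d/2}$.*

*Proof.* We have $8k\le\lambda<64k$. Chernoff's bound gives $\Pr[|C|<k]\le e^{-49/16}<0.05$, and Chebyshev's inequality gives $\Pr[|C|>J]\le1/64$.

Given $C$ with $|C|\le J$, the $d$ buckets of a fixed member fail to be private independently, each with probability at most $J/w\le1/32$. So some member has fewer than $d/2$ private buckets with probability at most $J2^d32^{-d/2}\le2^{-d/2}\le1/32$. Outside these three events, $C=D(C)$ is a core. Thus $\pi\ge0.9$.

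For the second claim, condition on an arbitrary $C$. Let $A$ be a false core, let $y\in A\setminus D(C)$, and put $Z=C\setminus A$ and $r=|Z|$. Every bucket private to $y$ in $A$ contains a member of $Z$, so $r\ge1$. For a given $r$, we specify:

- the set $Z$, in $\binom{|A|+r}{r}\le(J+1)^r$ ways;
- the witness $y$, in at most $J$ ways;
- $d/2$ indices $i$ of buckets private to $y$ in $A$, in at most $2^d$ ways;
- for each such $i$, some $z\in Z$ with $h_i(z)=h_i(y)$, in $r^{d/2}$ ways in total.

Since $J+1\le2^d$ and $r\le2^r$, there are at most $2^{4rd}$ specifications.

Fix a specification and the hash values of $A$. Of the $rd$ independent values $h_i(z)$ with $z\in Z$, the specified $d/2$ are prescribed. Each of the others must lie in the corresponding set $h_i(A)$, because $A$ is a cover. This has probability at most

$$w^{-d/2}(J/w)^{rd-d/2}=J^{-d/2}(J/w)^{rd}\le J^{-d/2}2^{-5rd}.$$

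The expected number of false cores is therefore at most $J^{-d/2}\sum_{r\ge1}2^{-rd}\le J^{-d/2}$. ∎

**Lemma 4.** *For each $k$-set $Y\subseteq R$ there are nonnegative functions $a_Y(h)$ and $b_Y(h)$ with the following properties. Given $h$ and any legal answers, the probability of outputting $Y$ lies in $[a_Y(h),b_Y(h)]$. Moreover,*

$$\mathsf E[a_Y]\ge\frac{\pi-\gamma}{\binom{|R|}k},\qquad \mathsf E[b_Y]\le\frac{\pi+2\gamma}{\binom{|R|}k}.$$

*Proof.* Let $a_Y=1/\binom{|D(C)|}k$ if $D(C)$ is a core containing $Y$, and $a_Y=0$ otherwise. Let $b_Y$ be the maximum of $1/\binom{|A|}k$ over cores $A\supseteq Y$, or 0 if there is none. The first property follows from Lemma 2 and line 7 of Algorithm 1.

The sum $\sum_Ya_Y$ is the indicator that $D(C)$ is a core, and $\sum_Y(b_Y-a_Y)$ is at most the number of false cores. For fully random $h$, symmetry and Lemma 3 give $\mathsf E[a_Y]=\pi/\binom{|R|}k$ and $\mathsf E[b_Y]\le(\pi+\gamma)/\binom{|R|}k$. Both functions satisfy the hypotheses of Lemma 1, which completes the proof. ∎

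**Lemma 5.** *The upper bound of Theorem 1 holds, with $M_0=32k$.*

*Proof.* Put $\ell=\log(1/\varepsilon)$. Run CoreSample with $\gamma=\varepsilon/50$ and batch size $k'=\min(k,\lceil2^{\sqrt\ell}\rceil)$. By Lemma 4, any two of the probabilities $\Pr[y\in L]$ have ratio at most $(\pi+2\gamma)/(\pi-\gamma)\le1+\varepsilon$. Their average is $\mathsf E|L|/|R|$, so the tolerance is $\varepsilon$.

There are $dw=O(dk')$ calls, and $\mathsf E|L|\ge0.89k'$. The cost is thus

$$O(d)=O\Big(\log2k'+\frac{\ell}{\log2k'}\Big)=O\Big(\sqrt\ell+\frac{\ell}{\log2k}\Big).\qquad ∎$$

**Lemma 6.** *The upper bound of Theorem 2 holds, with $M_0=100N$.*

*Proof.* For $N\ge2$, put $k=\lceil2^{\sqrt{\log N}}\rceil\le N$, $g=\lceil4N/k\rceil$, and $\gamma=\delta/(200g)$. Run $g$ independent copies of CoreSample in the same round. Replace each result by $\emptyset$ independently with probability $1/10$. If the union of the results has at least $N$ members, output a uniform $N$-subset of it. Otherwise output $\emptyset$. This takes $gdw=O(N\sqrt{\log N})$ calls.

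We compare this with an ideal process in which each result is independently a uniform $k$-set with probability $0.9\pi$, and is empty otherwise. The ideal output is exactly uniform conditioned on success.

The ideal union has size at most $gk$. Its mean is $|R|\big(1-(1-0.9\pi k/|R|)^g\big)$, which is at least $0.75gk$ because $gk\le5N\le|R|/10$. So the union has size at least $gk/4\ge N$ with probability at least $2/3$.

In the real process, fix all the hash functions. This fixes the answers, and the $g$ results become independent. A copy gives $Y$ with probability between $0.9a_Y$ and $0.9b_Y$. It gives $\emptyset$ with probability between $\max(0,1-0.9\sum_Yb_Y)$ and $1-0.9\sum_Ya_Y$.

These bounds depend only on that copy's hash function. By Lemma 4 and $1-0.9\pi\ge0.1$, their expectations are within factors $1\pm18\gamma$ of the ideal probabilities. The hash functions are independent, so every vector of results has probability between $(1-18\gamma)^g\ge1-0.09\delta$ and $(1+18\gamma)^g\le e^{0.09\delta}$ times its ideal probability. Hence the real process succeeds with probability above $1/2$. Conditioned on success, each $N$-set has probability within a factor $1+\delta$ of uniform. ∎

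### A.3 Analysis of a Hard Solver

Fix an integer $c\ge1$. The construction has two versions. Version I applies to any batch size and uses $K=3$. Version II applies to batch size $k$ and uses $K=k+2$. Let $u$ be the largest power of two with $u\le K^{-20c}/(1100c^2)$. Put

$$\eta=(u/4)^{20c}\ \text{ in version I},\qquad \eta=u/4\ \text{ in version II}.$$

Then $\log(1/\eta)$ is $\Theta(c^2)$ in version I and $\Theta(c\log2k)$ in version II.

**The instance.** Let $M$ be a large power of two, and take any $n$ with $p:=M/2^n\le u$. Put $b=u/p$, which is an integer. Independently, each point of $U$ is an *early* witness with probability $p/2$, a *late* witness with probability $p/2$, and otherwise not a witness. Write $R_0$ and $R_1$ for the early and late witnesses, so that $R=R_0\cup R_1$. Colour every point red or blue by an independent fair coin, and let $B$ be the set of red witnesses. The generator's calls are independent of all these choices.

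**Default answers.** Fix calls $Q_1,\dots,Q_q$ with $q\ge1$, and put $s=\lceil q/(20c)\rceil$. The *default answer* to a call is its lexicographically first early witness. If it has none, the default is its first late witness, or $\perp$ if there is no witness at all. Put

$$V=U\setminus\bigcup\{Q_i:Q_i\cap R_0=\emptyset\}.$$

Then $R_0\subseteq V$, and the default answers depend only on $R_0$ and $R_1\setminus V$. Let $A$ be the set of early default answers. For $y\in A$, let $W(y)$ be the set of indices of the calls whose default answer is $y$.

**Reserved blocks.** Members of $A$ own *tasks*, which are sets of indices.

- In version I, each $y$ with $|W(y)|\le20c$ owns the tasks $\{i\}$ for $i\in W(y)$.
- In version II, each $y$ owns the single task $W(y)$, provided $s\le k$. If $s>k$, there are no tasks.

Tasks are disjoint, so there are at most $q$ of them. The *region* of a task $\tau$ is $V\cap\bigcap_{i\in\tau}Q_i$, and it contains the owner of $\tau$.

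Process the tasks in order of their least index. If the region of a task contains at least $b$ unreserved points outside $R_0$, reserve the first $b$ as its *block*. Otherwise call the task *starved*. Let $X$ be the set of witnesses that own at least one task and no starved task. The blocks and $X$ depend only on the calls and $R_0$.

**The solver.** Call $y\in X$ *replaceable* if each of its blocks contains a late witness. If $y$ is blue and replaceable, the solver answers the calls in each task of $y$ with the first late witness in that task's block. All other calls receive their default answers. For each instance, this defines a deterministic unrestricted solver with legal answers.

We first show that few early outputs lie outside $X$.

**Lemma 7.** *Fix the generator's coins. With probability at least $1-(20c)^{-s}$ over the instance, $|(L\cap R_0)\setminus X|\le q/(10c)$.*

*Proof.* In version II with $s>k$, we have $|L|\le k\le s-1<q/(20c)$, and there is nothing to prove. In all other cases, fewer than $q/(20c)$ members of $A$ own no task. Also $L\cap R_0\subseteq A$ and $s-1<q/(20c)$. It therefore suffices to bound the probability that at least $s$ witnesses own starved tasks.

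If they do, choose $s$ starved tasks with distinct owners, and let $Z$ be the union of their regions. Every point of $Z\setminus R_0$ either lies in a block or was one of the fewer than $b$ points available to a starved task. Each task accounts for at most $b$ points in this way, so

$$|Z\cap R_0|\ge s\quad\text{and}\quad|Z\setminus R_0|\le qb.\tag{1}$$

The set $Z$ belongs to a family of at most $K^q$ sets that depends only on the calls. In version I, it is determined by labelling each call as missing $R_0$, chosen, or neither. In version II, the label also says which chosen task contains the call, giving $s+2\le K$ labels.

For a fixed set $Z$, condition (1) implies that its first $\min(|Z|,qb+s)$ points include $s$ early witnesses. Since $s\le qb$, this has probability at most

$$\binom{qb+s}{s}\Big(\frac p2\Big)^s\le\Big(\frac{equ}{s}\Big)^s\le(55cu)^s.$$

As $q\le20cs$, a union bound gives probability at most $(K^{20c}\cdot55cu)^s\le(20c)^{-s}$. ∎

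Next we show that outputs in $X$ are biased, whatever rule selects them.

**Lemma 8.** *Condition on the generator's coins, $R_0$, $R_1\setminus V$, and all the answers. Then $L$ and $X$ are determined, and the colours of the members of $L$ are independent. Each member of $L\setminus X$ is red with probability $1/2$. Each member of $L\cap X$ is red with probability at least $1/2+\eta/4$.*

*Proof.* First condition only on the coins, $R_0$, and $R_1\setminus V$. The points of $V\setminus R_0$ are independently late, each with probability at least $p/2$. So each block contains a late witness with probability at least $1-e^{-u/2}\ge u/4$. The blocks are disjoint, and a witness owns at most $20c$ of them in version I and one in version II. Hence each $y\in X$ is replaceable with some probability $\eta_y\ge\eta$.

For $y\in X$, consider the pair consisting of its colour and the late witnesses in its blocks. These pairs are independent of one another and of the colours outside $X$. The answers to the calls in $W(y)$ depend only on the pair of $y$, and all remaining answers are already fixed. Conditioning on the answers therefore preserves this independence and leaves the colours outside $X$ fair.

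If $y\in L\cap X$, then $y$ was returned. The condition imposed on its pair is exactly that $y$ is not both blue and replaceable. Thus $y$ is red with probability

$$\frac{1/2}{1-\eta_y/2}\ge\frac12+\frac\eta4.\qquad ∎$$

Call an instance *typical* if $M/2\le|R|\le2M$ and both $|R_0|/|R|$ and $|B|/|R|$ are within $M^{-1/4}$ of $1/2$. By Chebyshev's inequality, the instance is typical with probability $1-o(1)$ as $M\to\infty$.

**Lemma 9.** *A one-round generator with batch size $k$, cost at most $c$, and tolerance $\varepsilon\le1/2$ against unrestricted solvers satisfies $\varepsilon\ge\eta/12$ in both versions. Consequently, the lower bound of Theorem 1 holds.*

*Proof.* Take expectations over both the instance and the coins, and let $M\to\infty$. Put $\kappa=\mathsf E|L|$. The distribution of $q$ does not depend on the instance, so the cost bound on typical instances gives $\mathsf E[q]\le(c+o(1))\kappa$. Since $|L|\le q$, atypical instances contribute $o(\kappa)$ to $\mathsf E|L|$. Applying the tolerance to typical instances gives

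$$\mathsf E|L\cap R_0|\ge\Big(\frac13-o(1)\Big)\kappa,\qquad \mathsf E|L\cap B|\le\Big(\frac{1+\varepsilon}2+o(1)\Big)\kappa.\tag{2}$$

By Lemma 7 and $|L|\le q$,

$$\mathsf E|(L\cap R_0)\setminus X|\le\Big(\frac1{10c}+\frac1{20c}\Big)\mathsf E[q]\le\Big(\frac3{20}+o(1)\Big)\kappa.$$

Hence $\mathsf E|L\cap X|\ge\kappa/6$ for large $M$. Lemma 8 now gives $\mathsf E|L\cap B|\ge(1/2+\eta/24)\kappa$. Comparing with (2) yields $\varepsilon\ge\eta/12$.

The two versions give $\log(1/\varepsilon)=O(c^2)$ and $\log(1/\varepsilon)=O(c\log2k)$. Every cost is at least 1, so rounding it up to an integer loses at most a factor of two. ∎

**Lemma 10.** *The lower bound of Theorem 2 holds.*

*Proof.* We use Hoeffding's inequality [14]: a sum of $N$ values in $\{0,1\}$, either independent or sampled without replacement, exceeds its mean by $aN$ or more with probability at most $e^{-2a^2N}$. The same bound holds for the lower tail.

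Suppose an $(N,\delta)$-generator has $\mathsf E[q]\le c_0N$. Put $\beta=1-\delta$ and $c=\lceil8c_0/\beta\rceil$, and use version I. Put $\xi=e^{-\eta^2N/800}$. Take $M$ so large that $M^{-1/4}\le\eta/40$ and the instance is typical with probability at least $0.9$. Let $G$ be the event

$$|L|=N,\qquad |L\cap R_0|\ge0.4N,\qquad |L\cap B|\le\Big(\frac12+\frac\eta{20}\Big)N.$$

On a typical instance, a uniform $N$-subset satisfies $G$ with probability at least $1-2\xi$. The generator's guarantee therefore gives

$$\Pr[G]\ge0.45(\beta-2\xi).\tag{3}$$

We now bound $\Pr[G]$ from above. Markov's inequality gives $\Pr[q>cN]\le\beta/8$, and $G$ requires $q\ge N$. When $N\le q\le cN$, Lemma 7 gives $|(L\cap R_0)\setminus X|\le N/10$, except with probability at most $(20c)^{-N/(20c)}$.

In that case the first two conditions of $G$ imply $|L\cap X|\ge0.3N$. Under the conditioning of Lemma 8, $|L\cap B|$ is then a sum of $N$ independent indicators with mean at least $(1/2+3\eta/40)N$. So the third condition holds with probability at most $\xi$. Altogether,

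$$\Pr[G]\le\frac\beta8+(20c)^{-N/(20c)}+\xi.\tag{4}$$

If $\eta\ge N^{-1/3}$, then $c=O(\sqrt{\log N})$ and $\xi\le e^{-N^{1/3}/800}$, so (3) and (4) are contradictory for large $N$. Thus $\eta<N^{-1/3}$ for large $N$. Since $\log(1/\eta)=\Theta(c^2)$, both $c$ and $c_0$ are $\Omega(\sqrt{\log N})$. ∎

### A.4 Analysis of AuditSample

**Lemma 11.** *Line 7 of Algorithm 2 defines a probability distribution. Fix an isolated solver and a function $h_0$ with $|C|=z\le m$. Then each $y\in C$ is output with probability exactly $4^{-z}$.*

*Proof.* We show by induction that $0\le x_j(y)\le2\cdot4^{-j}$. If this holds for all $i<j$, the sum on line 5 lies between 0 and

$$2\cdot4^{-j}\sum_{a\ge1}4^{-a}<4^{-j}.$$

Since $\rho_j\ge1/2$, the claim follows for $j$. The probabilities on line 7 are therefore nonnegative and sum to at most $2I/2^I\le1$.

Because the solver is isolated, $T_j$ depends only on $h_0$ and $f_j$. We may thus define all the weights $x_j$ before choosing $I$ and the functions $e_a$.

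Suppose $I=j$ and $|T_j|=j$. Then the $z$ witnesses occupy exactly $j$ of the sets $Q_{j,b}$. As $z\le t$, each $e_a$ is constant on the witnesses of every such set with probability $2^{-(z-j)}$. The algorithm therefore passes line 6 with probability $16^{-(z-j)}$. Also $x_j=0$ for $j>z$. Hence

$$\Pr[L=\{y\}\mid h_0]=\sum_{j\le z}16^{-(z-j)}\,\mathsf E[x_j(y)].\tag{5}$$

We have $|T_z|=z$ exactly when $f_z$ is injective on $C$, and then $T_z=C$. This event has probability $\rho_z$ and is independent of $x_1,\dots,x_{z-1}$. Consequently,

$$\mathsf E[x_z(y)]=4^{-z}-\sum_{j<z}16^{-(z-j)}\,\mathsf E[x_j(y)].$$

Substituting into (5) proves the lemma. ∎

**Lemma 12.** *Both claims of Theorem 3 hold.*

*Proof.* Here $1/16\le\lambda<1/2$. Put $\varphi_y(C)=4^{-|C|}\mathbf 1[y\in C,\ |C|\le m]$. For fully random $h_0$, the quantity $\sigma=|R|\,\mathsf E[\varphi_y(C)]$ does not depend on $y$, and

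$$\sigma\ge\tfrac14\Pr[|C|=1]\ge\tfrac14\lambda(1-\lambda)>\tfrac1{72}.$$

For the actual $h_0$, independence of order $m+1$ gives $\Pr[y\in C,\ |C|>m]\le p\lambda^m/m!\le\gamma/|R|$. Lemmas 1 and 11 now give

$$\sigma-\gamma\le|R|\Pr[L=\{y\}]\le\sigma+2\gamma.$$

Since $\gamma=\varepsilon/500$, the tolerance is $\varepsilon$ and the success probability exceeds $1/80$. The expected number of calls is at most

$$\sum_{j\ge1}\big(2^{1-j}+8\cdot2^{-j}\big)w_j\le20\sum_{j\ge1}j^22^{-j}=120.$$

This proves the first claim.

For the second, run $g=400N$ copies in one round with $\varepsilon=\delta/(10g)$. Output a uniform $N$-subset of the union of their results if it is large enough, and $\emptyset$ otherwise. The solver is isolated, so the copies are independent.

Compare them with ideal copies that have the same success probability and exactly uniform outputs. By Chernoff's bound, at least $N$ ideal copies succeed with probability at least $1-e^{-1.6N}>0.79$. If $M\ge20N^2$, their first $N$ outputs are distinct with probability at least $0.95$. The ideal process thus succeeds with probability above $0.75$, and its output is then uniform.

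Every vector of results has real probability within a factor $(1+\varepsilon)^g\le e^{\delta/10}$ of its ideal probability. The real process therefore succeeds with probability above $1/2$, and its conditional output is within variation distance $\delta$ of uniform. It makes at most $120g=O(N)$ expected calls. ∎
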